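# Sharp concentration inequalities for non-causal random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary field on $\mathbb Z^\kappa$ in which each variable is a contracting function of its neighbors and of an innovation. Under the weak contraction hypothesis of Garnier and Langhendries, with a moment of any order $m\ge1$, we prove that a bounded Lipschitz statistic of $n$ sites deviates by $x$ with probability at most $2\exp(-c\min\{x^2/n,x^{1/\kappa}\})$. The statistic need not be a sum. For sums in dimension $\kappa\ge2$, we find the exact constants in both regimes and in the transition between them. A linear field attains the resulting rate. We also identify the optimal integrability condition for a fully Gaussian bound, and recover the i.i.d. rate in model selection.

**Keywords:** non-causal random fields, Hoeffding's inequality, Marton's coupling, large deviations, model selection.

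## 1. Introduction

Most guarantees in statistical learning compare an empirical risk with its expectation. For independent data and a bounded loss, the inequalities of Hoeffding and McDiarmid give this comparison with Gaussian tails [3]. For Markov chains and other causal recursions, contraction can replace independence, because the order of time provides a martingale decomposition [6, 9].

Words in a sentence, pixels in an image and spatial measurements interact in all directions. Doukhan and Truquet [10] model such data by
$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa, \tag{1.1}$$
where $\mathcal B$ is a finite neighborhood and the $\varepsilon_t$ are i.i.d.

Garnier and Langhendries [14] proved concentration inequalities for sums of $n$ bounded Lipschitz functions of this field. Under contraction in $L^m$, their Theorem 3.3 gives deviations of order
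$$n^{1/2+2/m}(\ln n)^{\kappa/2}\sqrt u\quad\text{with failure probability}\quad 2e^{-u}+O\big((\ln n)^\kappa/n\big).$$
This is informative only for $m>4$, and the failure probability cannot be made smaller than a power of $n$. Their bound for bounded fields still contains the factor $(\ln n)^{\kappa/2}$.

### 1.1 Our contribution

We keep the contraction and moment hypotheses of [14] and prove the following, for every $m\ge1$ and every finite index set.

* The deviation is at most of order $\sqrt{nu}+u^\kappa$, with failure probability $e^{-u}$. This also holds for non-additive statistics, such as suprema of empirical processes.
* The term $u^\kappa$ disappears if $\mathbb E\exp(c(\ln^+\|X_0\|)^\kappa)<\infty$ for some $c>0$. This condition is automatic when $\kappa=1$, and cannot be weakened in general.
* For a sum $S_{\mathcal I}$ and $\kappa\ge2$, the exponent of the tail at $x$ is, up to arbitrarily small losses, at least
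$$\inf_{r\ge0}\Big\{mr+\frac{(x-\Delta\,\mathrm{vol}(K)\,r^\kappa)_+^2}{2\operatorname{Var}S_{\mathcal I}}\Big\}.$$
Here $K$ is an explicit convex set and $\Delta$ is the gap between the supremum and the mean of a summand. A linear field attains this exponent, from moderate deviations up to deviations of order $n$.

The last formula has a simple meaning. An innovation of size $e^r$ may occur with probability about $e^{-mr}$. It then saturates the summands on about $\mathrm{vol}(K)r^\kappa$ sites. The rest of the deviation is Gaussian.

The proofs rest on two facts. First, contraction in $L^m$ implies pathwise contraction outside null sets. Second, the effect of changing an innovation splits into a part that depends on the original field and a part that depends only on the new innovation. An extension of Marton's inequality requires only a second moment of the first part.

### 1.2 Outline of the paper

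Section 2 describes the model. Section 3 contains the results, a comparison with earlier work and an application. Section 4 studies how the field depends on its innovations, and Section 5 proves the upper bounds. Two lemmas and the lower bounds are proved in the appendices.

## 2. Model

### 2.1 Definitions and notations

The state space $\mathcal X$ and the innovation space $E$ are closed subsets of separable Banach spaces, and all maps are Borel. We write $\|Y\|_m=(\mathbb E\|Y\|^m)^{1/m}$. On $\mathbb R^\kappa$, $|\cdot|$ is the supremum norm and $\mathrm{vol}$ is Lebesgue measure. The cardinality of a set $U$ is $\#U$.

For $\delta\in\mathbb N^\kappa$, let $\mathcal V(\delta)=\{t\in\mathbb Z^\kappa:|t_k|\le\delta_k\text{ for all }k\}$. We fix $\delta\ne0$ and $\bar\delta$, and put
$$\mathcal B=\mathcal V(\delta)\setminus\{0\},\qquad \bar{\mathcal B}=\mathcal V(\bar\delta),\qquad n_B=\#\mathcal V(\delta),\qquad n_{\bar B}=\#\bar{\mathcal B}.$$
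The innovations $\boldsymbol\varepsilon=(\varepsilon_t)$ are i.i.d. with law $\mu_\varepsilon$, and $\mu$ is their joint law. Throughout, $\mathcal I\subset\mathbb Z^\kappa$ is a set of $n\ge1$ sites.

Positive constants $c,C$ may change from line to line. They may depend on the model and on an accuracy parameter $\eta$, but never on $\mathcal I$, on the deviation $x$ or on the approximation radius $d$. Constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

### 2.2 Local non-causal relations

Let $X$ be a stationary solution of (1.1), and let $\mu_X$ be the law of $X_0$. Fix $m\in[1,\infty)$. The next two hypotheses are those of [14].

**Weak contraction $(\mathbf H_1^m)$.** There are $\lambda_s\ge0$, $s\in\mathcal B$, with $\rho=\sum_s\lambda_s\in(0,1)$, such that
$$\big\|F((Y_{t+s})_{s\in\mathcal B},\varepsilon_t)-F((Y'_{t+s})_{s\in\mathcal B},\varepsilon_t)\big\|_m\le\sum_{s\in\mathcal B}\lambda_s\|Y_{t+s}-Y'_{t+s}\|_m$$
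whenever all the $Y_t,Y'_t$ have law $\mu_X$ and $\boldsymbol\varepsilon$ has law $\mu$.

**Weak coupling $(\mathbf H_2^m)$.** There is $\mathbb V_m\in(0,\infty)$ such that $\|Y-Y'\|_m\le\mathbb V_m$ for independent $Y,Y'$ with law $\mu_X$.

As in [14], $(\mathbf H_1^m)$ places no restriction on the joint law of $(Y,Y',\boldsymbol\varepsilon)$. It is applied there with $Y=X$, and the neighbors of $X_t$ depend on $\varepsilon_t$. We do not need the further assumption of [14] that $\mu_X$ is stable under $F$.

**Examples.** The hypotheses hold for the linear field
$$X_t=\sum_{s\in\mathcal B}\lambda_sX_{t+s}+\varepsilon_t \tag{2.1}$$
when $\|\varepsilon_0\|_m<\infty$. They also hold for contracting bidirectional recurrent networks with such additive noise, and for LARCH fields $X_t=\varepsilon_t(\alpha_0+\sum_s\alpha_sX_{t+s})$ with $\|\varepsilon_0\|_\infty\sum_{s\in\mathcal B}|\alpha_s|<1$.

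The coefficients $\lambda_s$ define
$$\Lambda(\zeta)=\sum_{s\in\mathcal B}\lambda_se^{\langle\zeta,s\rangle},\qquad \Theta=\{\zeta\in\mathbb R^\kappa:\Lambda(\zeta)<1\},\qquad K=\{z:\langle\zeta,z\rangle\le1\text{ for all }\zeta\in\Theta\}.$$
Since $\Theta$ is an open neighborhood of $0$, the set $K$ is compact and convex.

### 2.3 The function $\Phi$ and the statistics of interest

Let $\Phi:\mathcal X^{\bar{\mathcal B}}\to\mathbb R$ and $L,M>0$. Following [14], we consider two hypotheses.

**$(\mathbf H_3)$** For all $y,y'$, we have $|\Phi(y)-\Phi(y')|\le L\sum_{s\in\bar{\mathcal B}}\|y_s-y'_s\|$.

**$(\mathbf H_4)$** We have $|\Phi|\le M$.

Put
$$\Phi_t=\Phi((X_{t+s})_{s\in\bar{\mathcal B}}),\qquad S_{\mathcal I}=\sum_{t\in\mathcal I}\Phi_t,\qquad \Delta=\sup\Phi-\mathbb E\Phi_0 .$$
More generally, we call a statistic $f=f(X)$ *admissible* if, for all configurations $y,y'$,
$$|f(y)-f(y')|\le\sum_{t\in\mathcal I}\min\Big(2M,\;L\sum_{s\in\bar{\mathcal B}}\|y_{t+s}-y'_{t+s}\|\Big). \tag{2.2}$$
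Under $(\mathbf H_3)$ and $(\mathbf H_4)$, $S_{\mathcal I}$ is admissible. So is the supremum of $|S_{\mathcal I}-\mathbb ES_{\mathcal I}|$ over any family of such functions $\Phi$.

## 3. Main results

### 3.1 The i.i.d. benchmark

If the $\Phi_t$ are independent, Hoeffding's inequality gives
$$\mathbb P(|S_{\mathcal I}-\mathbb ES_{\mathcal I}|\ge x)\le2e^{-x^2/(2M^2n)}.$$
For $x=o(n)$, Bernstein's inequality replaces $M^2n$ by $\operatorname{Var}S_{\mathcal I}+o(n)$. The largest of $N$ such deviations has expectation at most $M\sqrt{2n\ln(2N)}$; see [3]. We now determine what remains of these three statements under (1.1).

### 3.2 Concentration inequalities and expected deviation bounds

Define
$$A=2Mn_Bn_{\bar B}\left(1+\frac{\frac1m+\ln^+\frac{L\mathbb V_m}{M(1-\rho)}}{\ln(1/\rho)}\right)^{\kappa}.$$
For $\alpha\in[1,\kappa]$, consider the condition
$$\mathbb E\exp\big(c(\ln^+\|X_0\|)^\alpha\big)<\infty\quad\text{for some }c>0. \tag{$\mathbf T_\alpha$}$$
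Note that $(\mathbf H_2^m)$ implies $(\mathbf T_1)$.

**Theorem 3.1 (Concentration inequality).** *Assume $(\mathbf H_1^m)$ and $(\mathbf H_2^m)$, and let $f$ be admissible.*

*(i) For all $x>0$,*
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\left(-c_\kappa\min\Big\{\frac{x^2}{A^2n},\Big(\frac xA\Big)^{1/\kappa}\Big\}\right).$$

*(ii) If $(\mathbf T_\alpha)$ holds, then for all $x>0$, with $c$ independent of $f$,*
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\big(-c\min\{x^2/n,\;x^{\alpha/\kappa}\}\big). \tag{3.1}$$
*Under $(\mathbf T_\kappa)$, the right-hand side can be replaced by $2e^{-cx^2/n}$.*

For images ($\kappa=2$), log-normal tails are therefore enough for a Hoeffding inequality.

To state the exact constants, define for $v,h>0$
$$J(x;v,h)=\inf_{r\ge0}\Big\{mr+\frac{(x-hr^\kappa)_+^2}{2v}\Big\}.$$

**Theorem 3.2 (Exact constants).** *Assume $(\mathbf H_1^m)$, $(\mathbf H_2^m)$, $(\mathbf H_3)$ and $(\mathbf H_4)$. Let $\eta\in(0,1)$ and $v=\operatorname{Var}S_{\mathcal I}+\eta n$. There are $c,C>0$, independent of $\mathcal I$ and $x$, with the following properties.*

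*(i) If $\kappa\ge2$, then for all $x>0$,*
$$\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\le C\exp\big(-(1-\eta)\,J(x;\,v,\,\Delta\,\mathrm{vol}(K)+\eta)\big).$$

*(ii) If $(\mathbf T_\kappa)$ holds, in particular if $\kappa=1$, then for $0<x\le cn$,*
$$\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\le e^{-x^2/(2v)}.$$

Lower tails follow by replacing $\Phi$ with $-\Phi$. When $v$ is of order $n$, the rate $J(x;v,h)$ is equivalent to $x^2/(2v)$ for $x\ll n^{\kappa/(2\kappa-1)}$. It is equivalent to $m(x/h)^{1/\kappa}$ for $x\gg n^{\kappa/(2\kappa-1)}$.

**Theorem 3.3 (Optimality).** *Consider the linear field (2.1), where $\rho<1$ and $\lambda_s>0$ for the $2\kappa$ nearest neighbors of $0$. Suppose that $\varepsilon_0\ge0$ and $\mathbb E\varepsilon_0<1-\rho$. Take $\bar{\mathcal B}=\{0\}$, $\Phi(y)=\min(y_+,1)$ and $\mathcal I=\{-k,\dots,k\}^\kappa$.*

*(i) Suppose that $\kappa\ge2$, $\mathbb E\varepsilon_0^m<\infty$ and $\ln\mathbb P(\varepsilon_0\ge e^r)\sim-mr$ as $r\to\infty$. Then $\Delta\,\mathrm{vol}(K)>0$, and $\operatorname{Var}S_{\mathcal I}/n\to\sigma^2\in(0,\infty)$ as $k\to\infty$. There is $c_0>0$ such that, whenever $x_n/\sqrt n\to\infty$ and $x_n\le c_0n$,*
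$$\ln\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x_n)\sim-J\big(x_n;\,n\sigma^2,\,\Delta\,\mathrm{vol}(K)\big).$$

*(ii) For any $\kappa\ge1$ and $\alpha\in[1,\kappa]$, inequality (3.1) holds for $f=S_{\mathcal I}$, with $c$ independent of $k$, if and only if $(\mathbf T_\alpha)$ holds.*

Part (i) applies, for instance, when $\mathbb P(\varepsilon_0\ge z)=pz^{-m}(\ln z)^{-2}$ for $z\ge e$, with $p$ small and the remaining mass at $0$.

Although Gaussian tails can fail, the Gaussian bound for expected maxima always holds.

**Corollary 3.1 (Expected deviation bound).** *Under $(\mathbf H_1^m)$ and $(\mathbf H_2^m)$, for every $N\ge1$ and all admissible $f_1,\dots,f_N$,*
$$\mathbb E\max_{l\le N}|f_l-\mathbb Ef_l|\le C_\kappa A\sqrt{n\ln(2N)}.$$

### 3.3 Comparison with other concentration inequalities

**Independent variables.** Marton's inequality ([17], [3, Theorem 8.6]) allows bounded differences that depend on one of the two configurations. Lemma 4.4 below adds unbounded weights that depend on the other one. Its proof uses Marton's coupling, and is close in spirit to the refinements of Dembo [8] and Samson [20]. Rates of the form $J$ are known for independent summands with Weibull-like tails [18, 4]. Here the summands are bounded, and the heavy tail is created by their dependence.

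**Causal time series.** The inequalities of [6, 9] cover separately Lipschitz functionals, with tails governed by those of the innovations. Liu and Zhang [16] prove a Bernstein inequality without logarithmic loss for sums of bounded transforms of a linear time series. These results are one-dimensional. For bounded summands, the second regime of Theorem 3.1 appears only when $\kappa\ge2$.

**Weakly dependent fields.** El Machkouri, Volný and Wu [12] prove $\|S_{\mathcal I}-\mathbb ES_{\mathcal I}\|_p\le\sqrt{2pn}\,D_p$, where $D_p$ is the sum of the physical dependence coefficients. This already gives the scale $\sqrt n$ at a fixed confidence level. With the bound $D_p=O(p^\kappa)$ available here, it gives deviations $\sqrt n\,u^{\kappa+1/2}$, against our $\sqrt{nu}+u^\kappa$.

Yuan and Spindler [22] treat the wider class of near-epoch dependent fields. On cubes, their exponent loses a factor $(\ln n)^\kappa$ and their bound has a polynomial remainder. The Hoeffding inequality of [2] requires a projective condition in $L^\infty$. Stretched exponential bounds for spatial averages also follow from multiscale functional inequalities [11], without exact constants. Sang and Xiao [21] obtain exact deviations for sums of a linear field itself, whereas we consider bounded nonlinear functions of the field.

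**Factors of i.i.d. fields.** The closest method is that of Chazottes, Gallo and Takahashi [5]. They apply Marton's inequality to finitary codings with square-integrable coding volume and obtain Gaussian concentration. Solutions of (1.1) need not be finitary functions of their innovations. By Theorem 3.3, they need not have Gaussian concentration either.

### 3.4 Application to learning

In the completion problem of [14], a model predicts $X_t$ from its neighbors, and $\Phi_t$ is its loss at site $t$. Its risk is $R=\mathbb E\Phi_0$ and its empirical risk is $S_{\mathcal I}/n$.

**Corollary 3.2 (Model selection).** *Assume $(\mathbf H_1^m)$ and $(\mathbf H_2^m)$. Consider $N$ fixed models whose losses satisfy $(\mathbf H_3)$ and $(\mathbf H_4)$, with risks $R_1,\dots,R_N$. If $\hat l$ minimizes the empirical risk, then*
$$\mathbb ER_{\hat l}-\min_lR_l\le C_\kappa A\sqrt{\ln(2N)/n}.$$

*Proof.* The excess risk is at most twice the largest gap between a risk and the corresponding empirical risk. Apply Corollary 3.1. ∎

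This is the i.i.d. rate. Under the same hypotheses, the bound in [14] has order $Nn^{2/m-1/2}(\ln n)^{\kappa/2}$.

## 4. Approximation

In Sections 4 and 5 we assume $(\mathbf H_1^m)$ and $(\mathbf H_2^m)$. Statements about $\Phi$ also assume $(\mathbf H_3)$ and $(\mathbf H_4)$.

### 4.1 Exact reconstruction of $X_t$

The first lemma shows that, up to null sets, weak contraction is the pathwise contraction used in [10].

**Lemma 4.1.** *There are Borel sets $\mathcal X_*$ and $E_*$ with $\mu_X(\mathcal X_*)=\mu_\varepsilon(E_*)=1$ such that*
$$\|F(y,e)-F(y',e)\|\le\sum_{s\in\mathcal B}\lambda_s\|y_s-y'_s\|\qquad\text{for all }y,y'\in\mathcal X_*^{\mathcal B},\ e\in E_*. \tag{4.1}$$

The proof is in Appendix A.

By Fubini's theorem, we can choose $o\in\mathcal X_*$ with $\|X_0-o\|_m\le\mathbb V_m$. Put
$$\xi(e)=\|F((o)_{s\in\mathcal B},e)-o\|,\qquad \xi_i=\xi(\varepsilon_i),\qquad Z_i=\|X_i-o\|+\sum_s\lambda_s\|X_{i+s}-o\|.$$
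The $Z_i$ are identically distributed, and $\|Z_0\|_m\le2\mathbb V_m$.

Let $G=\sum_{k\ge0}\lambda^{*k}$ be the Green function of $\lambda$ on $\mathbb Z^\kappa$. The convolution power $\lambda^{*k}$ has mass $\rho^k$ and is supported in $\mathcal V(k\delta)$. Hence
$$\sum_{j\notin\mathcal V(d\delta)}G(j)\le\frac{\rho^{d+1}}{1-\rho},\qquad\text{and also}\qquad \sum_jG(j)e^{\langle\zeta,j\rangle}=\frac1{1-\Lambda(\zeta)}\quad(\zeta\in\Theta). \tag{4.2}$$

**Lemma 4.2.** *The field $X$ is almost surely a Borel function $X(\boldsymbol\varepsilon)$ of the innovations. There is a Borel set $\Omega_*$ with $\mu(\Omega_*)=1$ such that, for all $e,e'\in\Omega_*$,*
$$\|X_t(e)-X_t(e')\|\le\sum_iG(i-t)\big(Z_i(e)+\xi(e'_i)\big)\mathbf 1_{e_i\ne e'_i}, \tag{4.3}$$
$$\xi(e_i)\le Z_i(e)\le2\sum_jG(j)\,\xi(e_{i+j}). \tag{4.4}$$

*Proof.* Let $u,q\ge0$ be functions on $\mathbb Z^\kappa$, with $u$ of at most polynomial growth. Then
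$$u_t\le q_t+\sum_s\lambda_su_{t+s}\ \text{ for all }t\quad\Longrightarrow\quad u_t\le\sum_jG(j)q_{t+j}\ \text{ for all }t. \tag{4.5}$$
Indeed, after $k$ iterations the remainder is at most $\rho^k$ times a polynomial in $k$.

Call a pair $(y,e)$ *regular* if it solves (1.1), its coordinates lie in $\mathcal X_*$ and $E_*$, and $\|y_t\|$ grows at most polynomially. Since $\mathbb E\|X_0\|<\infty$, the Borel–Cantelli lemma shows that $(X,\boldsymbol\varepsilon)$ is almost surely regular.

Let $(y,e)$ and $(y',e')$ be regular, and compute $Z_t$ from $y$. Comparison with the constant configuration $o$ in (4.1) gives
$$\|y_t-F((y_{t+s})_s,e'_t)\|\le(Z_t+\xi(e'_t))\mathbf 1_{e_t\ne e'_t}.$$
Another use of (4.1) yields
$$\|y_t-y'_t\|\le(Z_t+\xi(e'_t))\mathbf 1_{e_t\ne e'_t}+\sum_s\lambda_s\|y_{t+s}-y'_{t+s}\|.$$
By (4.5), inequality (4.3) holds for regular pairs. In particular, $e=e'$ forces $y=y'$.

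Two conditionally independent copies of $X$ given $\boldsymbol\varepsilon$ therefore coincide. So the conditional law of $X$ is a Dirac mass, and $X=X(\boldsymbol\varepsilon)$ almost surely. Let $\Omega_*$ be the set of $e$ for which $(X(e),e)$ is regular.

Finally, (4.1) gives $\big|\,\|y_t-o\|-\xi(e_t)\big|\le\sum_s\lambda_s\|y_{t+s}-o\|$. This proves the first inequality in (4.4). The second follows from (4.5) and $\lambda*G\le G$. ∎

### 4.2 Difference bound

Let $\bar G(j)=L\sum_{s\in\bar{\mathcal B}}G(j-s)$. For $z\ge0$, define
$$w_i(z)=\sum_{t\in\mathcal I}\min\big(2M,z\bar G(i-t)\big),\qquad w(z)=\sum_{j\in\mathbb Z^\kappa}\min\big(2M,z\bar G(j)\big),\qquad W=w(Z_0).$$
These functions are nondecreasing, and
$$w_i(z)\le w(z),\qquad\sum_iw_i(z)=n\,w(z),\qquad w(\xi_0)\le W. \tag{4.6}$$

**Lemma 4.3.** *If $f$ is admissible and $e,e'\in\Omega_*$, then*
$$|f(X(e'))-f(X(e))|\le\sum_i\big(w_i(Z_i(e))+w_i(\xi(e'_i))\big)\mathbf 1_{e_i\ne e'_i}.$$
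*Moreover, $\mathbb P(W>Au^\kappa)\le e^{-u}$ for $u\ge1$. Under $(\mathbf T_\alpha)$, we have $\mathbb P(W>Cu^{\kappa/\alpha})\le e^{-u}$ for $u\ge1$.*

*Proof.* The first claim follows from (2.2), (4.3) and the subadditivity of $\min(2M,\cdot)$. Subadditivity and (4.2) also give, for every integer $d\ge0$,
$$w(z)\le n_{\bar B}\Big(2M\,\#\mathcal V(d\delta)+\frac{Lz\rho^{d+1}}{1-\rho}\Big).$$
Let $\ell(z)=\ln^+\!\big(\frac{Lz}{2M(1-\rho)}\big)/\ln(1/\rho)$ and take $d=\lfloor\ell(z)\rfloor$. Since $\#\mathcal V(d\delta)+1\le n_B(1+d)^\kappa$, we obtain
$$w(z)\le2Mn_Bn_{\bar B}(1+\ell(z))^\kappa .$$
Thus $w(2\mathbb V_me^{u/m})\le Au^\kappa$ for $u\ge1$. Markov's inequality gives $\mathbb P(Z_0>2\mathbb V_me^{u/m})\le e^{-u}$, which proves the second claim.

Since $Z_0\le2\max_{s\in\mathcal V(\delta)}\|X_s-o\|$, condition $(\mathbf T_\alpha)$ implies $\mathbb E\exp(cW^{\alpha/\kappa})<\infty$ for some $c>0$. Markov's inequality gives the last claim. ∎

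### 4.3 An extension of Marton's inequality

Let $\varphi(u)=e^u-1-u$. For $u\ge0$, we have $\varphi(-u)\le u^2/2$ and $\varphi(u)\le u^2e^u/2$.

**Lemma 4.4.** *Let $g$ be a bounded function on $E^{\mathbb Z^\kappa}$. Suppose that $a_i:E^{\mathbb Z^\kappa}\to[0,\infty)$ and $b_i:E\to[0,\infty)$ satisfy*
$$g(e')-g(e)\le\sum_i\big(a_i(e)+b_i(e'_i)\big)\mathbf 1_{e_i\ne e'_i}$$
*for all $e,e'$ in a set of full $\mu$-measure. Then, for any functions $c_i:E\to[0,\infty]$,*
$$\ln\mathbb E\exp\Big(g-\mathbb Eg-\sum_ic_i(\varepsilon_i)\Big)\le\sum_i\mathbb E\varphi\big(-a_i(\boldsymbol\varepsilon)\big)+\sum_i\mathbb E\varphi\big((b_i-c_i)_+(\varepsilon_i)\big).$$

The proof is in Appendix B.

### 4.4 Approximation error

To obtain exact constants, we measure distances with a gauge adapted to $K$.

**Lemma 4.5.** *For every $\eta'>0$, there is a subadditive, positively homogeneous function $\gamma$ on $\mathbb R^\kappa$ such that*
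$$c|z|\le\gamma(z)\le C|z|,\qquad \omega:=\mathrm{vol}\{\gamma\le1\}\le\mathrm{vol}(K)+\eta',\qquad\sum_j\big(G(j)+\bar G(j)\big)e^{\gamma(j)+c|j|}<\infty .$$
*Moreover, there is $C_0\ge1$ such that $\#\{j\in\mathbb Z^\kappa:\gamma(j)\le r\}\le\omega(r+C_0)^\kappa$ for all $r\ge0$.*

*Proof.* Take a dense sequence $(\zeta_l)$ in $\Theta$ whose first $2\kappa$ terms are small positive and negative multiples of the coordinate vectors. For $N\ge2\kappa$, the sets $\{z:\max_{l\le N}\langle\zeta_l,z\rangle\le1\}$ are compact and decrease to $K$. So $\gamma=\max_{l\le N}\langle\zeta_l,\cdot\rangle$ has the first two properties for $N$ large.

As $\Theta$ is open, there is $c>0$ with $(1+c)\zeta_l\in\Theta$ for all $l\le N$. Then (4.2) gives $\sum_jG(j)e^{(1+c)\gamma(j)}<\infty$. The same holds for $\bar G$, which is a finite combination of translates of $G$.

For the last claim, the unit cubes centered at the lattice points of $\{\gamma\le r\}$ lie in $\{\gamma\le r+C_0\}$ if $C_0$ is large enough. ∎

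For $d\ge1$ and $U\subset\mathcal I$, define
$$\Phi_t^{[d]}=\mathbb E\big[\Phi_t\mid\varepsilon_i,\ |i-t|\le d\big],\qquad T_U=\sum_{t\in U}\big(\Phi_t^{[d]}-\mathbb E\Phi_0\big),\qquad \Xi_t=\sup_i\xi_ie^{-\gamma(i-t)} .$$

**Lemma 4.6.** *Almost surely, $|\Phi_t-\Phi_t^{[d]}|\le Ce^{-cd}(1+\Xi_t)$. Moreover, $\mathbb E\Xi_0<\infty$ and $\|\Phi_t-\Phi_t^{[d]}\|_2\le Ce^{-cd}$.*

*Proof.* Resample the innovations at distance greater than $d$ from $t$, apply (4.3), and integrate over the new values. With (4.4), this gives
$$|\Phi_t-\Phi_t^{[d]}|\le\sum_{|j|>d}\bar G(j)\Big(2\sum_kG(k)\xi_{t+j+k}+\mathbb E\xi_0\Big).$$
Now use $\xi_{t+j+k}\le\Xi_te^{\gamma(j)+\gamma(k)}$ and Lemma 4.5. Next, $\mathbb E\Xi_0\le\mathbb E\xi_0\sum_je^{-\gamma(j)}<\infty$. The $L^2$ bound follows because $|\Phi_t-\Phi^{[d]}_t|\le2M$. ∎

We shrink $\Omega_*$ so that the first bound holds on it for all $t$ and $d$.

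**Lemma 4.7.** *Let $T=\sum_{t\in U}(Y_t-\mathbb EY_t)$, where $\#U\le n$, $|Y_t|\le M$, and $Y_t$ is a function of $(\varepsilon_i)_{|i-t|\le d}$. For $|\theta|\le cd^{-\kappa}$,*
$$\Big|\ln\mathbb Ee^{\theta T}-\frac{\theta^2}2\operatorname{Var}T\Big|\le Cnd^{2\kappa}|\theta|^3 .$$

*Proof.* We use the following bound of Féray, Méliot and Nikeghbali [13, Chapter 9]. Suppose that at most $n$ variables are bounded by $M$ and admit a dependency graph of maximal degree at most $D-1$. Then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}nD^{r-1}M^r$ in absolute value.

Here we can take $D=(4d+1)^\kappa$. The terms of order $r\ge3$ in the cumulant series therefore contribute at most $(n/D)\sum_{r\ge3}(2eDM|\theta|)^r$. ∎

## 5. Concentration inequalities for $f$ and $S_{\mathcal I}$

### 5.1 A general concentration inequality

The next bound is of Fuk–Nagaev type.

**Lemma 5.1.** *If $f$ is admissible, then for all $x,y,\theta>0$,*
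$$\mathbb P(f-\mathbb Ef\ge x)\le\frac ny\,\mathbb E\big[W\mathbf 1_{W>y}\big]+\exp\Big(-\theta x+n\theta^2\,\mathbb E\big[W^2e^{\theta\min(W,y)}\big]\Big).$$

*Proof.* Let $\mathcal G$ be the event that $w_i(\xi_i)\le y$ for all $i$. By (4.6),
$$\mathbb P(\mathcal G^c)\le\frac1y\sum_i\mathbb E\big[w_i(\xi_0)\mathbf 1_{w(\xi_0)>y}\big]\le\frac ny\mathbb E\big[W\mathbf 1_{W>y}\big].$$
By Lemma 4.3, Lemma 4.4 applies with
$$g=\theta f,\qquad a_i=\theta w_i(Z_i),\qquad b_i=\theta\,w_i\circ\xi . \tag{5.1}$$
Take $c_i=0$ where $w_i\circ\xi\le y$, and $c_i=\infty$ elsewhere. Using (4.6) again,
$$\ln\mathbb E\big[e^{\theta(f-\mathbb Ef)}\mathbf 1_{\mathcal G}\big]\le\frac{n\theta^2}2\mathbb EW^2+\frac{n\theta^2}2\mathbb E\big[W^2e^{\theta\min(W,y)}\big].$$
Markov's inequality completes the proof. ∎

### 5.2 Optimized parameters

*Proof of Theorem 3.1.* Suppose that $\mathbb P(W>A'u^\beta)\le e^{-u}$ for all $u\ge1$, where $1\le\beta\le\kappa$. By Lemma 4.3, we may take $(A',\beta)=(A,\kappa)$ in (i) and $(A',\beta)=(C,\kappa/\alpha)$ in (ii). Write $W=A'V^\beta$, so that $\mathbb E[(1+V)^{2\beta}e^{V/2}]\le C_\kappa$.

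Fix $u\ge1$. In Lemma 5.1, take $y=A'\tau^\beta$ with $\tau=2(u+\ln n)+C'_\kappa$. The first term is at most $C_\kappa ne^{-\tau/2}$, which is at most $e^{-u}/4$ if $C'_\kappa$ is large enough. Next, take
$$\theta=\frac1{A'}\min\Big\{\sqrt{\frac un},\ \frac1{2\tau^{\beta-1}}\Big\}.$$
Then $\theta\min(W,y)\le\theta A'\tau^{\beta-1}V\le V/2$. So the second term is at most $\exp(-\theta x+C_\kappa u)$, which is at most $e^{-u}/4$ for $x=(C_\kappa+3)u/\theta$.

This value of $x$ is at most $C_\kappa A'(\sqrt{nu}+u\tau^{\beta-1})$. If $u\ge\ln n$, then $u\tau^{\beta-1}\le C_\kappa u^\beta$. Otherwise,
$$u\tau^{\beta-1}\le C_\kappa\sqrt u\,(\ln n)^{\beta-1/2}\le C_\kappa\sqrt{nu}.$$
Applying the same argument to $-f$, we obtain
$$\mathbb P\big(|f-\mathbb Ef|\ge C_\kappa A'(\sqrt{nu}+u^\beta)\big)\le e^{-u},\qquad u\ge1. \tag{5.2}$$

Given $x>0$, let $\bar x=x/(2C_\kappa A')$ and $u=\min\{\bar x^2/n,\bar x^{1/\beta}\}$. Then $\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-u/2}$. This follows from (5.2) if $u\ge1$, and is trivial otherwise. It proves (i) and (3.1).

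Finally, $|f-\mathbb Ef|\le2Mn$, and $x\ge x^2/(2Mn)$ for $x\le2Mn$. This gives the Gaussian bound when $\alpha=\kappa$. ∎

Integrating the tail bound gives, for every finite set $U$,
$$\operatorname{Var}S_U\le C\,\#U. \tag{5.3}$$

**Remark 5.1 (The uniform case).** Suppose that $(\mathbf H_1^m)$ and $(\mathbf H_2^m)$ hold with $m=\infty$, which is the form of uniform contraction used in the proof of [14, Theorem 3.2]. The proof of Lemma 4.1 still applies, and we may choose $\mathcal X_*$ of diameter at most $\mathbb V_\infty$. We can then replace $Z_i+\xi(e'_i)$ by $\mathbb V_\infty$ in (4.3). Lemma 4.4, with $a_i=\theta\mathbb V_\infty\sum_{t\in\mathcal I}\bar G(i-t)$ and $b_i=c_i=0$, gives
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\Big(-\frac{(1-\rho)^2x^2}{2n(Ln_{\bar B}\mathbb V_\infty)^2}\Big).$$
The factors in $\ln n$, $n_B$ and $\kappa$ of [14] are absent from this bound.

### 5.3 Exact constants

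*Proof of Theorem 3.2(i).* Put $h=\Delta\,\mathrm{vol}(K)+\eta$ and $J=J(x;v,h)$. We may assume $x\le2Mn$. Then
$$J\le m(x/h)^{1/\kappa}\le C\sqrt n. \tag{5.4}$$
In particular, bounded values of $n$ are covered by enlarging $C$, so we assume that $n$ is large. Choose $\gamma$ in Lemma 4.5 with $\Delta\omega\le h-\eta/2$, and let $d=\lceil(\ln n)^2\rceil$.

*Step 1: large innovations.* Let $R_i=\ln(\xi_i/n)\in[-\infty,\infty)$ and $\gamma_i=\min_{t\in\mathcal I}\gamma(i-t)$. Call the site $i$ *large* if $R_i>\gamma_i$. This event depends only on $\varepsilon_i$. Since $\mathbb E\xi_0^m<\infty$,
$$q_i:=\mathbb E\big[e^{(1-\eta)m(R_i+C_0)}\mathbf 1_{R_i>\gamma_i}\big]\le Cn^{-m}e^{-\eta m\gamma_i}.$$
As $\sum_ie^{-\eta m\gamma_i}\le n\sum_je^{-\eta m\gamma(j)}$ and $m\ge1$, we have $\sum_iq_i\le C$. In particular, the set $\mathcal L$ of large sites is almost surely finite.

*Step 2: the region they affect.* Fix a finite set $Q\subset\mathbb Z^\kappa$, possibly empty. Let $\mathcal E_Q$ be the event that every site of $Q$ is large. On $\mathcal E_Q$, define
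$$R=\sum_{i\in Q}(R_i+C_0),\qquad U=\bigcup_{i\in Q}\{t\in\mathcal I:\gamma(i-t)\le R_i\text{ or }|i-t|\le d\}.$$
Both are functions of $(\varepsilon_i)_{i\in Q}$, and $\#Q\le R$. Lemma 4.5 and Young's inequality, with $\kappa/(\kappa-1)\le2$, give
$$\#U\le\omega R^\kappa+(2d+1)^\kappa R\le\Big(\omega+\frac\eta{8M}\Big)R^\kappa+Cd^{2\kappa}. \tag{5.5}$$

Suppose that $\mathcal L=Q$ and $t\in\mathcal I\setminus U$. Then $R_i\le\gamma(i-t)$ for every site $i$, so $\Xi_t\le n$. Lemma 4.6 gives $|\Phi_t-\Phi_t^{[d]}|\le1/n$. Hence, on $\{\mathcal L=Q\}$,
$$S_{\mathcal I}-\mathbb ES_{\mathcal I}\le\Delta\,\#U+T_{\mathcal I\setminus U}+1 .$$
For a deterministic set $U'\subset\mathcal I$, let $p(U')=\mathbb P(T_{\mathcal I\setminus U'}\ge x-1-\Delta\,\#U')$. When $t\notin U$, the variable $\Phi_t^{[d]}$ does not involve the innovations in $Q$. Enlarging $\{\mathcal L=Q\}$ to $\mathcal E_Q$ and then conditioning on these innovations, we get
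$$\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\le\sum_Q\mathbb E\big[\mathbf 1_{\mathcal E_Q}\,p(U)\big]. \tag{5.6}$$

*Step 3: the Gaussian part.* Fix values of $(\varepsilon_i)_{i\in Q}$ in $\mathcal E_Q$, so that $R$ and $U$ are fixed. We claim that
$$p(U)\le\exp\big(1+(1-\eta)(mR-J)\big). \tag{5.7}$$
This is clear if $mR\ge J$. Otherwise, let $\theta=\sqrt{2(J-mR)/v}$. The definition of $J$ gives $x-hR^\kappa\ge\theta v$. By (5.4) and $v\ge\eta n$, we have $\theta\le Cn^{-1/4}$.

By Lemma 4.6 and (5.3),
$$\|T_{\mathcal I\setminus U}\|_2\le\sqrt{\operatorname{Var}S_{\mathcal I}}+C\sqrt{\#U}+1.$$
Since $\operatorname{Var}S_{\mathcal I}\le Cn$, it follows that $\operatorname{Var}T_{\mathcal I\setminus U}\le\operatorname{Var}S_{\mathcal I}+\eta n/2+C\,\#U$. As $\theta d^{2\kappa}\to0$ uniformly, Lemma 4.7 gives
$$\ln\mathbb Ee^{\theta T_{\mathcal I\setminus U}}\le\frac{\theta^2}2(v+C\,\#U).$$
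By (5.5) and $\Delta\le2M$, we also have $(\Delta+C\theta)\#U\le hR^\kappa+Cd^{2\kappa}$ for large $n$. Markov's inequality now yields
$$\ln p(U)\le-\theta(x-hR^\kappa)+\frac{\theta^2v}2+C\theta d^{2\kappa}\le1-\frac{\theta^2v}2=1+mR-J .$$
Since $mR-J<0$, this proves (5.7).

*Step 4: summation.* Insert (5.7) in (5.6). By independence,
$$\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\le e^{1-(1-\eta)J}\sum_Q\prod_{i\in Q}q_i\le e^{1+\sum_iq_i}\,e^{-(1-\eta)J}.$$
Step 1 completes the proof. ∎

*Proof of Theorem 3.2(ii).* Fix any gauge $\gamma$ from Lemma 4.5. This time $d$ will not depend on $n$. Put $D_t=\Phi_t-\Phi_t^{[d]}$ and $D=\sum_{t\in\mathcal I}D_t$. We first bound the Laplace transform of $D$.

By Lemmas 4.5 and 4.6, there is a sequence $\beta_d=Ce^{-cd}$ such that
$$\bar G(j)\le\beta_de^{-\gamma(j)}\quad(|j|>d),\qquad |D_t|\le N_t:=\min\big(2M,\beta_d(1+\Xi_t)\big).$$
Let $k_j(z)=\min(2M,\beta_de^{-\gamma(j)}z)$, and take $e,e'\in\Omega_*$. If they agree within distance $d$ of $t$, then $\Phi_t^{[d]}(e)=\Phi_t^{[d]}(e')$, and (4.3) gives
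$$|D_t(e')-D_t(e)|\le\sum_i\big(k_{i-t}(Z_i(e))+k_{i-t}(\xi(e'_i))\big)\mathbf 1_{e_i\ne e'_i}.$$
If they do not, the definition of $\Xi_t$ gives
$$|D_t(e')-D_t(e)|\le N_t(e)+N_t(e')\le2N_t(e)+\sum_ik_{i-t}(\xi(e'_i))\mathbf 1_{e_i\ne e'_i}.$$
So Lemma 4.4 applies to $g=\theta D$, with $c_i=0$ and
$$a_i=\theta\sum_{t\in\mathcal I}\big(k_{i-t}(Z_i)+2N_t\mathbf 1_{|i-t|\le d}\big),\qquad b_i=\theta\sum_{t\in\mathcal I}k_{i-t}\circ\xi .$$
Let $W_d=\sum_jk_j(Z_0)$. The analogue of (4.6) and the Cauchy–Schwarz inequality give, for $0\le\theta\le\theta_0$,
$$\ln\mathbb Ee^{\theta D}\le n\theta^2s_d,\qquad s_d=2\,\mathbb E\big[W_d^2e^{\theta_0W_d}\big]+4(2d+1)^{2\kappa}\,\mathbb EN_0^2 .$$

The variables $W_d$ decrease to $0$, and $W_1\le C(1+\ln^+Z_0)^\kappa$. Under $(\mathbf T_\kappa)$, we can therefore fix $\theta_0>0$ with $\mathbb Ee^{2\theta_0W_1}<\infty$. Also $\mathbb EN_0^2\le C\beta_d$. By dominated convergence, $s_d\to0$. Letting $\theta\to0$ shows that $\operatorname{Var}D\le2ns_d$, so
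$$\|T_{\mathcal I}\|_2\le\sqrt{\operatorname{Var}S_{\mathcal I}}+\sqrt{2ns_d}.$$

Let $p,p'$ be conjugate exponents. Since $S_{\mathcal I}-\mathbb ES_{\mathcal I}=T_{\mathcal I}+D$, Hölder's inequality and Lemma 4.7 give, for small $\theta$,
$$\ln\mathbb Ee^{\theta(S_{\mathcal I}-\mathbb ES_{\mathcal I})}\le\frac{p\theta^2}2\operatorname{Var}T_{\mathcal I}+Cp^2nd^{2\kappa}\theta^3+p'n\theta^2s_d .$$
Choose $p$ close to $1$, then $d$ large, then $\theta_1$ small. By (5.3), this can be done independently of $\mathcal I$ so that the right-hand side is at most $\theta^2v/2$ for $0\le\theta\le\theta_1$. If $x\le\eta\theta_1n$, apply Markov's inequality with $\theta=x/v$. ∎

### 5.4 Expected deviation bounds

*Proof of Corollary 3.1.* The weights in (5.1) are the same for all the statistics $\pm f_l$. Instead of truncating them, we use a quadratic penalty, as in self-normalized martingale inequalities [7]. Take $c_i=b_i-\ln(1+b_i)$, so that $\varphi(b_i-c_i)=c_i\le b_i^2/2$.

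Let $P=\sum_ic_i(\varepsilon_i)$. By (4.6) and Lemma 4.4,
$$\mathbb EP\le\frac{n\theta^2}2\mathbb EW^2,\qquad\mathbb E\exp\big(\pm\theta(f_l-\mathbb Ef_l)-P\big)\le\exp\big(n\theta^2\mathbb EW^2\big).$$
Summing over the $2N$ statistics and applying Jensen's inequality, we get
$$\theta\,\mathbb E\max_l|f_l-\mathbb Ef_l|\le\ln(2N)+\tfrac32n\theta^2\mathbb EW^2 .$$
The best $\theta$ gives the bound $\sqrt{6n\,\mathbb EW^2\ln(2N)}$. Finally, $\mathbb EW^2\le C_\kappa A^2$ by Lemma 4.3. ∎

## Appendix A. Proof of Lemma 4.1

We use a consequence of Kellerer's duality theorem ([15]; see [1, Proposition 2.1]). Let $\mathcal N$ be a Borel subset of a finite product of Polish probability spaces. If $\mathcal N$ is null for every coupling of the marginals, then there is a null set in each factor such that every point of $\mathcal N$ has at least one coordinate in the corresponding null set.

Let $\mathcal N$ be the set of triples $(y,y',e)$ that violate the inequality in (4.1). It suffices to prove that $\mathbb P((Y,Y',\varepsilon)\in\mathcal N)=0$ whenever all the $Y_s,Y'_s$ have law $\mu_X$ and $\varepsilon$ has law $\mu_\varepsilon$.

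Suppose this fails. Then there are rational numbers $r_s\ge0$ and $r>\sum_s\lambda_sr_s$ such that the event
$$\mathcal E=\big\{\|Y_s-Y'_s\|\le r_s\text{ for all }s,\quad\|F(Y,\varepsilon)-F(Y',\varepsilon)\|\ge r\big\}$$
has probability $p>0$. Toss an independent fair coin and define a new pair $(\tilde Y,\tilde Y')$ as follows.

* On $\mathcal E$, it equals $(Y,Y')$ or $(Y',Y)$, according to the coin.
* Outside $\mathcal E$, it equals $(Y,Y)$ or $(Y',Y')$, according to the coin.

Given $(Y,Y',\varepsilon)$, each of $\tilde Y$ and $\tilde Y'$ is an equal mixture of $Y$ and $Y'$. So all their coordinates have law $\mu_X$. Complete $\tilde Y$, $\tilde Y'$ and $\varepsilon$ to fields by adding independent coordinates. Since $\tilde Y=\tilde Y'$ outside $\mathcal E$, hypothesis $(\mathbf H_1^m)$ gives
$$rp^{1/m}\le\|F(\tilde Y,\varepsilon)-F(\tilde Y',\varepsilon)\|_m\le p^{1/m}\sum_s\lambda_sr_s .$$
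This contradicts the choice of $r$. ∎

## Appendix B. Proof of Lemma 4.4

Enumerate the sites as $1,2,\dots$, and let $P(e)=\sum_ic_i(e_i)$. If $P=\infty$ almost surely, there is nothing to prove. Otherwise, let $\nu$ be the probability measure whose density $p$ with respect to $\mu$ is proportional to $e^{g-P}$. Both $\nu(P)$ and the entropy $H=\nu(\ln p)$ are finite, and
$$\ln\mathbb Ee^{g-\mathbb Eg-P}=\nu(g)-\mu(g)-\nu(P)-H. \tag{B.1}$$

We construct $\boldsymbol\varepsilon'$ with law $\nu$ from $\boldsymbol\varepsilon$ by Marton's sequential coupling. Given $\varepsilon'_1,\dots,\varepsilon'_{i-1}$, let $h_i$ be the conditional density under $\nu$ of the $i$-th coordinate, with respect to $\mu_\varepsilon$. Using fresh randomness, keep $\varepsilon'_i=\varepsilon_i$ with probability $\min(1,h_i(\varepsilon_i))$. Otherwise, draw $\varepsilon'_i$ from the law proportional to $(h_i-1)_+\mu_\varepsilon$. Call this second case $\mathcal D_i$.

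The variable $\varepsilon_i$ is independent of $(\varepsilon'_j)_{j<i}$. So the conditional law of $\varepsilon'_i$ is $h_i\mu_\varepsilon$, and $\boldsymbol\varepsilon'$ has law $\nu$.

Let $\psi(h)=h\ln h-h+1\ge0$ and $H_i=h_i(\varepsilon_i)$. By the chain rule, $\sum_{i\le N}\mathbb E\psi(H_i)$ is the relative entropy of the first $N$ coordinates. Hence
$$\sum_i\mathbb E\psi(H_i)\le H. \tag{B.2}$$

Put $\tilde b_i=(b_i-c_i)_+$. Since $\nu\ll\mu$, the hypothesis on $g$ applies almost surely to $(\boldsymbol\varepsilon,\boldsymbol\varepsilon')$. It gives
$$g(\boldsymbol\varepsilon')-g(\boldsymbol\varepsilon)-P(\boldsymbol\varepsilon')\le\sum_i\big(a_i(\boldsymbol\varepsilon)+\tilde b_i(\varepsilon'_i)\big)\mathbf 1_{\mathcal D_i}.$$
Given the whole of $\boldsymbol\varepsilon$ and $(\varepsilon'_j)_{j<i}$, the event $\mathcal D_i$ has probability $(1-H_i)_+$. Given $(\varepsilon'_j)_{j<i}$, the law of $\varepsilon'_i$ restricted to $\mathcal D_i$ is $(h_i-1)_+\mu_\varepsilon$. Therefore
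$$\nu(g)-\mu(g)-\nu(P)\le\sum_i\mathbb E\big[a_i(\boldsymbol\varepsilon)(1-H_i)_++\tilde b_i(\varepsilon_i)(H_i-1)_+\big].$$

Young's inequality states that $u(h-1)\le\varphi(u)+\psi(h)$ for $u\in\mathbb R$ and $h\ge0$. Use it with $u=-a_i$ when $H_i<1$, and with $u=\tilde b_i$ when $H_i\ge1$. The $i$-th term is then at most $\mathbb E\varphi(-a_i)+\mathbb E\varphi(\tilde b_i)+\mathbb E\psi(H_i)$. The lemma follows from (B.1) and (B.2). ∎

## Appendix C. Proof of Theorem 3.3

Here $X_t=\sum_jG(j)\varepsilon_{t+j}$, so each $\Phi_t$ is a nondecreasing function of the innovations. We use Harris's inequality: bounded nondecreasing functions of independent real variables are nonnegatively correlated. Note that $\Delta\ge1-\mathbb EX_0>0$.

### C.1 Part (ii)

The hypotheses of Theorem 3.1 hold with $m=1$, so $(\mathbf T_\alpha)$ is sufficient.

Conversely, $X_t\ge\lambda_sX_{t+s}$ for all $s$. Following a nearest-neighbor path gives $X_t\ge e^{-C|t|}X_0$. So $X_0\ge e^{Ck}$ implies $S_{\mathcal I}-\mathbb ES_{\mathcal I}=\Delta n$. Inequality (3.1) then gives $\mathbb P(X_0\ge e^{Ck})\le2e^{-ck^\alpha}$ for all $k$, which implies $(\mathbf T_\alpha)$.

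### C.2 Level sets of the Green function

The set $\Theta$ is now bounded, so $0$ is interior to $K$ and $\mathrm{vol}(K)>0$. Let $U_r=\{t:G(-t)\ge e^{-r}\}$. We claim that, as $r\to\infty$,
$$U_r\subset\{|t|\le Cr\},\qquad\#U_r\ge(1-o(1))\,\mathrm{vol}(K)\,r^\kappa. \tag{C.1}$$
The inclusion follows from (4.2). For the lower bound we use the classical tilting argument; see [19] for finer asymptotics of Green functions.

Let $\Gamma(z)=\sup_{\zeta\in\Theta}\langle\zeta,z\rangle$, so that $K=\{\Gamma\le1\}$. Fix $z\in\mathbb Z^\kappa\setminus\{0\}$, and let $\zeta$ maximize $\langle\cdot,z\rangle$ on $\bar\Theta=\{\Lambda\le1\}$. Then $\Lambda(\zeta)=1$, and convexity gives $\langle\zeta,\nabla\Lambda(\zeta)\rangle\ge1-\rho$. The Lagrange condition therefore gives $z=\tau\nabla\Lambda(\zeta)$, with $0\le\tau\le\Gamma(z)/(1-\rho)\le C|z|$.

The random walk with step law $\lambda_se^{\langle\zeta,s\rangle}$ has mean step $\nabla\Lambda(\zeta)$. By Chebyshev's inequality, after $\lfloor\tau\rfloor$ steps it lies within $C\sqrt{|z|}$ of $z$ with probability at least $1/2$. So some $j$ within this distance satisfies $G(j)e^{\langle\zeta,j\rangle}\ge c|z|^{-\kappa/2}$. Since $G(j+s)\ge\lambda_sG(j)$, a nearest-neighbor path from $j$ to $z$ gives
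$$G(z)\ge\exp\big(-\Gamma(z)-C\sqrt{|z|}\big).$$
For any fixed $a\in(0,1)$ and large $r$, the set $-U_r$ thus contains every lattice point of $arK$. This proves (C.1).

### C.3 Part (i)

By Harris's inequality, the covariances of the $\Phi_t$ are nonnegative. Hence $\operatorname{Var}S_{\mathcal I}/n$ increases to $\sigma^2=\sum_t\operatorname{Cov}(\Phi_0,\Phi_t)$. This limit is finite by (5.3). It is positive because $\mathbb E\Phi_0<1$ and $\mathbb P(\Phi_0=1)>0$.

Write $x=x_n$, $v=n\sigma^2$, $h=\Delta\,\mathrm{vol}(K)$ and $J=J(x;v,h)$. Then
$$\min\Big\{\frac{x^2}{8v},\ m\Big(\frac x{2h}\Big)^{1/\kappa}\Big\}\le J\le m\Big(\frac xh\Big)^{1/\kappa}\le C\sqrt n,$$
and in particular $J\to\infty$.

*Upper bound.* The function $J$ is nonincreasing in $v$ and $h$, and $J(x;av,a^\kappa h)=J(x;v,h)/a$ for $a>0$. Theorem 3.2(i), with $\eta$ arbitrarily small, therefore gives
$$\ln\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\le-(1-o(1))J.$$

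*Lower bound.* Let $r_0\in[0,(x/h)^{1/\kappa}]$ attain the infimum defining $J$, and let $y_0=x-hr_0^\kappa$. Fix $\eta\in(0,1)$ and put
$$r=r_0+\eta J/m,\qquad y=y_0+\eta\sqrt{2vJ}.$$
Then $r\to\infty$, $y/\sqrt n\to\infty$ and $y\le Cn^{3/4}$. Moreover,
$$(1+\eta)r_0\le r\le2(x/h)^{1/\kappa},\qquad mr+\frac{y^2}{2v}\le(1+4\eta)J. \tag{C.2}$$

Let $U=U_r$. By (C.1), we have $\#U\le Cx$, and $U\subset\mathcal I$ if $c_0$ is small enough. Let $S'=S_{\mathcal I\setminus U}-\mathbb ES_{\mathcal I\setminus U}$. On $\{\varepsilon_0\ge e^r\}$, we have $\Phi_t=1$ for all $t\in U$. Harris's inequality gives
$$\mathbb P(S_{\mathcal I}-\mathbb ES_{\mathcal I}\ge x)\ge\mathbb P(\varepsilon_0\ge e^r)\;\mathbb P(S'\ge x-\Delta\,\#U).$$
The first factor is $e^{-(1+o(1))mr}$. Since $\eta$ is arbitrary, by (C.2) it remains to prove that
$$\mathbb P(S'\ge x-\Delta\,\#U)\ge e^{-(1+o(1))y^2/(2v)}. \tag{C.3}$$
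Passing to subsequences, we may treat two cases separately.

Suppose first that $x>n^{9/10}$. Then $y_0=o(x)$, so $hr_0^\kappa\sim x$. By (C.1) and (C.2), $\Delta\,\#U\ge(1+\eta)x$ for large $n$. Chebyshev's inequality and (5.3) show that the probability in (C.3) tends to $1$.

Suppose now that $x\le n^{9/10}$. Then $\#U=o(n)$, so $\operatorname{Var}S'\sim v$ by (5.3). Also $x-\Delta\,\#U\le y_0\le y$ for large $n$. Let $d=\lceil(\ln n)^2\rceil$ and
$$Y_t=\Phi\Big(\sum_{|j|\le d}G(j)\varepsilon_{t+j}\Big),\qquad T=\sum_{t\in\mathcal I\setminus U}(Y_t-\mathbb EY_t).$$
We have $0\le\Phi_t-Y_t\le1$ and $\mathbb E(\Phi_t-Y_t)\le Ce^{-cd}$. Hence $S'\ge T-1$ for large $n$, and $\operatorname{Var}T\sim v$. Since $d^{2\kappa}y/n\to0$, Lemma 4.7 gives
$$\frac v{y^2}\ln\mathbb E\exp\Big(\frac{a\,y}vT\Big)\longrightarrow\frac{a^2}2\qquad\text{for every }a\in\mathbb R .$$
By the Gärtner–Ellis theorem, $T/y$ satisfies a large deviation principle with speed $y^2/v$ and rate function $z^2/2$. Thus $\ln\mathbb P(T\ge y+1)\sim-y^2/(2v)$, which proves (C.3). ∎
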